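# Convolution identities for tilted distributions, and self-decomposability beyond hyperbolic complete monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tilting an exponentially tilted α-stable random variable by a Laguerre-type polynomial is known to amount to adding an independent random variable. We determine the nonnegative random variables $X$ for which this happens under every tilting function $h$ such that $h(1/\sigma)$ is completely monotone. These functions include the Laguerre-type polynomials and all positive powers. When $\mathbb E[1/X]<\infty$, the condition is that the mean of $1/X$ be a Bernstein function of the exponential tilting parameter. From this characterization we derive a criterion for infinite divisibility: a positive density $f$ on $(0,\infty)$ is self-decomposable whenever $f'(x)/f(x)=\Psi(1/x)$ with $\Psi''$ completely monotone. Such densities strictly include Bondesson's hyperbolically completely monotone densities, and they need not be generalized gamma convolutions. Among the nondegenerate distributions on $(0,\infty)$, they are exactly those for which the convolution identities hold after every gamma tilting.

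**AMS 2020 subject classifications:** 60E07, 62E15, 60G51.

**Keywords and phrases:** Bernstein function, gamma tilting, generalized gamma convolution, hyperbolic complete monotonicity, self-decomposability, size bias.

## 1. Introduction

A random variable $X\ge0$ is infinitely divisible if, for every $n$, it is distributed as a sum of $n$ independent and identically distributed terms. It is self-decomposable if, for every $c\in(0,1)$, it is distributed as $cX$ plus an independent term. The second property implies the first. General references are Sato [16] and Steutel and van Harn [19].

Infinite divisibility can be recognized by tilting. For a function $h\ge0$ with $0<\mathbb E[h(X)]<\infty$, let $X^h$ have distribution proportional to $h(x)\mathbb P[X\in dx]$, and consider the identity

$$X^h\stackrel{\mathrm d}{=}X+Y,\qquad Y\ge0\text{ independent of }X. \tag{1}$$

Steutel [18] showed that, for $h(x)=x$, such a $Y$ exists if and only if $X$ is infinitely divisible. See Arratia et al. [1] for a survey and Pakes et al. [15] for other weights. A second classical instance, with $X$ gamma distributed and $h(x)=e^{-u/x}$, goes back to Barndorff-Nielsen and Halgreen [2].

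For $\nu\ge0$ and $\beta>0$, let $X_{\nu,\beta}$ denote the gamma tilting of $X$, that is, its tilting by $x^\nu e^{-\beta x}$. For α-stable $X$ these distributions were introduced by Barndorff-Nielsen and Shephard [3]. Favaro et al. [10] proved (1), with an explicit compound gamma $Y$, for an exponentially tilted α-stable variable and the Laguerre-type polynomials $h(x)=(-1)^nL_n^{(\gamma-n)}(\beta x)$, $\gamma\le0$. Combined with the generator of Devroye [9], their identity yields gamma tilted α-stable variates for integer $\nu$. For other values of $\nu$ they use rejection.

Their proof rests on the Faà di Bruno formula. That formula gives (1) for every infinitely divisible $X$ and every polynomial with nonnegative coefficients, but it gives no information on fractional powers. For these, (1) already fails for the Poisson distribution.

In this paper we characterize the distributions for which the identity extends beyond polynomials, in the following sense. Call $h$ *admissible* if $\sigma\mapsto h(1/\sigma)$ is completely monotone on $(0,\infty)$. Polynomials with nonnegative coefficients are admissible, and so are $x^\nu$ and $e^{-u/x}$. Under a mild regularity assumption, the admissible functions are exactly those for which (1) holds for all gamma variables. Theorem 1 gives a necessary and sufficient condition for $X$ to satisfy (1) for all admissible $h$, and Theorem 2 does the same for subordinators.

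The main consequence concerns the older problem of reading infinite divisibility from a density. Extending the work of Thorin [20] on the lognormal distribution, Bondesson [4, 5] considered the densities that are pointwise limits of functions

$$Cx^{b}\prod_{i=1}^m(1+t_ix)^{-\gamma_i},\qquad b\in\mathbb R,\quad C,t_i,\gamma_i>0. \tag{2}$$

They are called hyperbolically completely monotone (HCM). He proved that they are generalized gamma convolutions (GGC), that is, weak limits of convolutions of gamma distributions. In particular they are self-decomposable. Unlike log-convexity, or the criterion of Kristiansen [13], the HCM property is preserved by gamma tilting. Bosch and Simon [7] proved it for α-stable densities with $\alpha\le1/2$. For recent work on the GGC class, see Kloster [12] and Wang and Yin [21].

In Theorem 3 we prove that a positive density $f$ on $(0,\infty)$ is self-decomposable as soon as

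$$\frac{f'(x)}{f(x)}=\Psi\Big(\frac1x\Big),\qquad \Psi''\text{ completely monotone on }(0,\infty). \tag{3}$$

Thus $\Psi$ can be the Laplace exponent of a possibly killed Lévy process with jumps of one sign and an arbitrary Lévy measure. The functions (2) correspond to the special Lévy densities $\sum_i\gamma_it_i^2e^{-t_iu}$. Condition (3) is strictly weaker than the HCM property, and the conclusion cannot be strengthened to the GGC property. We also prove a converse, with no regularity assumption: a nondegenerate $X>0$ has a density of the form (3) if and only if all its gamma tiltings satisfy (1) for all admissible $h$. The proofs of the three theorems use real variables only.

Section 2 contains the theorems and their proofs. In Section 3 we describe the summand associated with a fractional power, construct processes with independent increments indexed by $\nu$, and give examples.

## 2. Main results

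Completely monotone (CM) and Bernstein functions are always considered on $(0,\infty)$. A Bernstein function is a nonnegative function with a CM derivative. We use the following standard facts; see Chapters 1 and 3 of Schilling et al. [17].

- Both classes are closed under mixtures and finite pointwise limits. The functions with a CM second derivative are also closed under such limits.
- Products of CM functions are CM, and compositions of Bernstein functions are Bernstein.
- If $B\not\equiv0$ is Bernstein and $w>0$, then $e^{-wB(s)}$, $B(s)^{-w}$, $B(s)/s$ and $B(s+w)-B(s)$ are CM.
- A positive function $\ell$ is CM whenever $-\ell'/\ell$ is CM.

Let $\mathcal M$ be the set of nonzero measures on $[0,\infty)$ whose Laplace transform is finite on $(0,\infty)$. For $\mu\in\mathcal M$ and $s>0$ put

$$\mathbb E^\mu_s[g(X)]=\frac{\int g(x)e^{-sx}\mu(dx)}{\int e^{-sx}\mu(dx)}.$$

The superscript is dropped when the measure is clear. We say that $\mu$ has the *summand property* if $s\mapsto\mathbb E_s[e^{-u/X}]$ is CM for every $u>0$, with the convention $e^{-u/0}=0$. This property is preserved by exponential tilting.

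An admissible function, extended to $0$ by continuity, is a mixture of the constant $1$ and the functions $e^{-u/x}$. Under the summand property, $\mathbb E_s[h(X)]$ is therefore CM for every admissible $h$ for which it is finite. If $\mu$ is the distribution of $X$, then

$$\frac{\mathbb E[\exp\{-sX^h\}]}{\mathbb E[\exp\{-sX\}]}=\frac{\mathbb E_s[h(X)]}{\mathbb E[h(X)]}.$$

By Bernstein's theorem, $X$ has the summand property if and only if (1) holds for every admissible $h$ with $0<\mathbb E[h(X)]<\infty$.

The first lemma uses the cumulant semigroup of a nondecreasing continuous-state branching process. Transforms of the type considered there also describe the quasi-stationary distributions of explosive branching processes, see Labbé [14].

**Lemma 1.** *Let $B\not\equiv0$ be a Bernstein function. Then $\ell(s)=\exp\{-\int_1^sdv/B(v)\}$ is the Laplace transform of a measure $\eta\in\mathcal M$ with no atom at $0$, and $s\mapsto\mathbb E_s^\eta[X/(X+c)]$ is CM for every $c>0$.*

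*Proof.* Since $-\ell'/\ell=1/B$ is CM, so is $\ell$. Since $B$ grows at most linearly, $\eta(\{0\})=\ell(\infty)=0$.

For $r\ge0$ define $v_r(s)$ by $\ell(v_r(s))=e^{-r}\ell(s)$. Equivalently,

$$v_r(s)=s+\int_0^rB(v_\tau(s))\,d\tau. \tag{4}$$

The function $B$ is Lipschitz on $[s,\infty)$, so the Picard iterates of (4), started from $v_r^{(0)}(s)=s$, converge to $v_r(s)$. By induction on $k$, the function $v_r^{(k)}(s)-s$ is Bernstein in $s$. Hence $v_r(s)-s$ is Bernstein.

Now use $e^{-sx}x/(x+c)=\int_s^\infty e^{-c(v-s)}xe^{-vx}dv$ and substitute $v=v_r(s)$. This gives

$$\mathbb E_s^\eta\Big[\frac X{X+c}\Big]=\int_s^\infty e^{-c(v-s)}\,\frac{-\ell'(v)}{\ell(s)}\,dv=\int_0^\infty e^{-r}\exp\{-c(v_r(s)-s)\}\,dr, \tag{5}$$

which is a mixture of CM functions. □

The second lemma iterates the tilting by $x/(x+c)$. It was suggested by the theory of inverse M-matrices, for which see Johnson [11].

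**Lemma 2.** *Let $\mu\in\mathcal M$. If $H_c(s)=\mathbb E_s[X/(X+c)]$ is CM for every $c>0$, then $\mu$ has the summand property.*

*Proof.* For $y>0$, the function $H_y$ is the Laplace transform of a subprobability measure $q_y$ on $[0,\infty)$. The measure $q_y$ depends measurably on $y$, because $H_y(s)$ is continuous in $y$. By construction $(q_y*\mu)(dx)=\frac{x}{x+y}\mu(dx)$. After translation by $y$ this reads

$$(\delta_y*q_y*\mu)(dx)=\Big(1-\frac yx\Big)(\delta_y*\mu)(dx).$$

Fix $c>0$ and define a nonnegative kernel on $[c,\infty)$ by

$$P(y,\cdot)=\Big(1-\frac cy\Big)\delta_y+\frac cy\,\delta_y*q_y.$$

Then $(P(y,\cdot)*\mu)(dx)=(1-c/x)(\delta_y*\mu)(dx)$. The factor $1-c/x$ does not depend on $y$, so we can integrate in $y$ and iterate:

$$(P^n(c,\cdot)*\mu)(dx)=\Big(1-\frac cx\Big)^n(\delta_c*\mu)(dx).$$

Taking Laplace transforms, we obtain

$$\mathbb E_s\Big[\Big(\frac X{X+c}\Big)^n\Big]=\int_{[c,\infty)} e^{-s(z-c)}P^n(c,dz),$$

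which is CM. Set $c=u/n$ and let $n\to\infty$. By bounded convergence the left-hand side tends to $\mathbb E_s[e^{-u/X}]$. □

Part (b) of the next theorem reduces all the identities (1) to a condition on one function.

**Theorem 1.** *Let $\mu\in\mathcal M$.*

*(a) The measure $\mu$ has the summand property if and only if $s\mapsto\mathbb E_s[1/(X+c)]$ is a Bernstein function for every $c>0$.*

*(b) Suppose that $F(s)=\mathbb E_s[1/X]$ is finite. Then $\mu$ has the summand property if and only if $F$ is a Bernstein function.*

*Proof.* (a) We have $c\,\mathbb E_s[1/(X+c)]=1-H_c(s)$ with $0\le H_c\le1$. This function is Bernstein if and only if $H_c$ is CM. The condition is necessary because $x/(x+c)$ is admissible, and it is sufficient by Lemma 2.

(b) Under the summand property, the functions $(1-\mathbb E_s[e^{-u/X}])/u$ are Bernstein. They increase to $F$ as $u\downarrow0$, so $F$ is Bernstein.

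Conversely, suppose that $F$ is Bernstein. Let $\eta(dx)=x^{-1}\mu(dx)$ and let $\ell$ be its Laplace transform. The transform of $\mu$ is $-\ell'$, and $-\ell'/\ell=1/F$. Fix $c>0$. By Lemma 1, the function

$$G(s)=\mathbb E_s^\eta\Big[\frac X{X+c}\Big]=\frac1{\ell(s)}\int\frac{e^{-sx}}{x+c}\,\mu(dx)$$

is CM. Hence $K=cG-G'$ is CM, and

$$G(s)=\int_0^\infty e^{-cw}K(s+w)\,dw. \tag{6}$$

Differentiation gives $(\ell G)'=\ell'+c\ell G$, which can be rewritten as

$$G+FK=1. \tag{7}$$

Moreover, $\mathbb E_s^\mu[1/(X+c)]=F(s)G(s)$. Using first (6), and then (7) at the point $s+w$, we find

$$\begin{aligned}\mathbb E^\mu_s\Big[\frac X{X+c}\Big]&=1-cF(s)G(s)=\int_0^\infty ce^{-cw}\big\{1-F(s)K(s+w)\big\}\,dw\\&=\int_0^\infty ce^{-cw}\big\{G(s+w)+[F(s+w)-F(s)]\,K(s+w)\big\}\,dw.\end{aligned}$$

The last integrand is CM in $s$ for every $w$, so Lemma 2 applies. □

**Theorem 2.** *Let $(X_t)_{t\ge0}$ be a subordinator with $\mathbb E[e^{-sX_t}]=e^{-t\psi(s)}$ and $\psi\not\equiv0$. Then $X_t$ has the summand property for every $t>0$ if and only if $1/\psi'$ is a Bernstein function.*

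*Proof.* Sufficiency follows from Lemmas 1 and 2 with $B=1/(t\psi')$.

For necessity, note that under $\mathbb E_s$ the variable $X_t/t$ has mean $\psi'(s)>0$ and variance $-\psi''(s)/t$. The CM functions $\mathbb E_s[e^{-ut/X_t}]$ therefore converge to $e^{-u/\psi'(s)}$ as $t\to\infty$. Hence $(1-e^{-u/\psi'})/u$ is Bernstein, and so is its limit $1/\psi'$ as $u\downarrow0$. □

*Remark 1.* The class of admissible functions cannot be enlarged. Let $h\not\equiv0$ be nonnegative, continuous on $[0,\infty)$ and of polynomial growth, and suppose that (1) holds for all gamma variables. For shape $t$ and rate $t\beta$, the CM function $s\mapsto\mathbb E_{ts}[h(X)]$ tends to $h(1/(\beta+s))$ as $t\to\infty$. Since $\beta>0$ is arbitrary, $h$ is admissible.

*Remark 2.* Infinite divisibility is not sufficient for the summand property. For a Poisson variable of mean one, $\mathbb E_s[X^\nu]=e^{-s}+(2^{\nu-1}-1)e^{-2s}+\cdots$, which is not CM when $0<\nu<1$.

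We now come to the criterion (3). By Theorem 1, each nonzero Bernstein function determines a measure with the summand property, and that measure produces new Bernstein functions. We locate the density $f$ at a fixed point of this construction. The argument is analogous to the classical fact that the inverse Laplace exponent of a spectrally negative Lévy process is Bernstein, see Section 46 of Sato [16].

**Theorem 3.** *Let $X$ be a nondegenerate random variable with values in $(0,\infty)$, and put $L_\nu(s)=\mathbb E[X^\nu e^{-sX}]$. The following are equivalent.*

*(i) $X$ has a density $f$ that is positive and differentiable on $(0,\infty)$ and satisfies (3).*

*(ii) $X_{\nu,\beta}$ has the summand property for all $\nu\ge0$ and $\beta>0$.*

*(iii) $L_n/L_{n+1}$ is a Bernstein function for infinitely many integers $n\ge1$.*

*Under these conditions $X$ has the summand property and is self-decomposable.*

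*Proof.* In the first two steps we show that (i) implies

$$L_0(s)/L_1(s)\quad\text{and}\quad sL_1(s)/L_0(s)\quad\text{are Bernstein functions.} \tag{8}$$

Statement (8) makes sense for any measure $f(x)dx\in\mathcal M$, and in the first step $f$ need not be a probability density.

*Step 1: a fixed point.* Suppose that

$$\Psi(\sigma)=(a-1)\sigma-B(\sigma),\qquad a>0,\quad B\text{ Bernstein},\quad B\le A<\infty. \tag{9}$$

Let $\mathcal C$ be the set of Bernstein functions $F$ such that $s\le aF(s)\le s+A$ for all $s>0$. This set is nonempty, convex and closed in $C(0,\infty)$, endowed with locally uniform convergence. Its elements are concave and locally uniformly bounded, hence locally equicontinuous. Thus $\mathcal C$ is compact, and pointwise convergence in $\mathcal C$ is locally uniform.

For $F\in\mathcal C$, let $\ell_F$ and $\eta_F$ be obtained by applying Lemma 1 to $F$, and put $\mu_F(dx)=x\,\eta_F(dx)$. The Laplace transform of $\mu_F$ is $\ell_F/F$. As $\eta_F$ has no atom at $0$, we have $\mathbb E_s^{\mu_F}[1/X]=F(s)$. By Theorem 1(b), $\mu_F$ has the summand property. Define

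$$(TF)(s)=\frac1a\Big(s+\mathbb E_s^{\mu_F}[B(1/X)]\Big).$$

The function $A-B$ is CM, so $A-B(1/x)$ is admissible and $A-\mathbb E_s^{\mu_F}[B(1/X)]$ is CM. Therefore $\mathbb E_s^{\mu_F}[B(1/X)]$ is a Bernstein function with values in $[0,A]$, and $T$ maps $\mathcal C$ into itself.

The map $T$ is continuous. Indeed, if $F_j\to F$ in $\mathcal C$, then $\ell_{F_j}/F_j\to\ell_F/F$ pointwise. For each $s$, the normalized measures $e^{-sx}\mu_{F_j}(dx)$ then converge weakly to the normalized measure $e^{-sx}\mu_F(dx)$. Since $B(1/x)$ extends to a bounded continuous function on $[0,\infty)$, we get $TF_j\to TF$.

By the Schauder–Tychonoff theorem, $T$ has a fixed point $F$. Write $\ell,\eta,\mu$ for the corresponding objects. Multiplying $aF=a\,TF$ by $\ell/F$ gives

$$s\int e^{-sx}\mu(dx)=\int e^{-sx}\big(a-xB(1/x)\big)\,\eta(dx). \tag{10}$$

By uniqueness of Laplace transforms, $\mu$ has the density

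$$w(x)=\int_{(0,x]}\big(a-yB(1/y)\big)\,\eta(dy).$$

Then $\eta(dx)=x^{-1}w(x)dx$. So $w$ is locally absolutely continuous and satisfies $w'(x)=(a/x-B(1/x))w(x)$ on $(0,\infty)$. By (3) and (9), the function $xf(x)$ solves the same linear equation. It follows that $\eta$ is a positive multiple of $f(x)dx$. Hence $L_0/L_1=F$, which is Bernstein.

Dividing (10) by $\ell(s)$, we obtain

$$\frac{sL_1(s)}{L_0(s)}=a-\mathbb E_s^\eta[XB(1/X)].$$

The function $xB(1/x)$ is admissible because $B(\sigma)/\sigma$ is CM, and $\eta$ has the summand property by Lemmas 1 and 2. The expectation on the right is therefore CM. The left-hand side is positive, so it is Bernstein. This proves (8) under (9).

*Step 2: approximation.* Let $f$ be any density as in (i). Since $\Psi$ is convex, the limit $\Psi(0+)=\lim_{x\to\infty}f'(x)/f(x)$ exists. Integrability of $f$ forces $\Psi(0+)\le0$. There is also a point $\sigma_0$ such that

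$$p:=\Psi(\sigma_0)/\sigma_0>-1.$$

Otherwise $xf(x)$ would be nonincreasing, and $f$ would not be integrable at $0$.

Write $\Psi''(\sigma)=\int_{[0,\infty)} e^{-u\sigma}N(du)$. Let $N_j$ be the restriction of $N$ to $[1/j,j]$, plus an atom of mass $N(\{0\})$ at $1/j$. Define $\Psi_j$ by

$$\Psi_j''(\sigma)=\int e^{-u\sigma}N_j(du),\qquad\Psi_j(\sigma_0)=\Psi(\sigma_0),\qquad\Psi_j'(\sigma_0)=\Psi'(\sigma_0).$$

Then $0\le\Psi_j''\le\Psi''$ and $\Psi_j''\to\Psi''$. Consequently $\Psi_j\le\Psi$, and $\Psi_j\to\Psi$ locally uniformly. For some real $a_j$ we have $\Psi_j(\sigma)=(a_j-1)\sigma-B_j(\sigma)$, where

$$B_j(\sigma)=-\Psi_j(0+)+\int(1-e^{-u\sigma})u^{-2}N_j(du).$$

As $\Psi_j(0+)\le0$, this is a bounded Bernstein function. The ratio $\Psi_j(\sigma)/\sigma=a_j-1-B_j(\sigma)/\sigma$ is nondecreasing and equals $p$ at $\sigma_0$. Thus $a_j\ge1+p>0$, and $\Psi_j$ is of the form (9).

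Let $f_j$ solve $f_j'(x)/f_j(x)=\Psi_j(1/x)$ and agree with $f$ at $x_0=1/\sigma_0$. Then $f_j\to f$ pointwise. The quantity $xf_j'(x)/f_j(x)$ is at least $p$ for $x<x_0$ and at most $p$ for $x>x_0$. Hence

$$f_j(x)\le f(x_0)(x/x_0)^p\qquad\text{for all }x>0.$$

By dominated convergence, the Laplace transforms of $f_j(x)$ and $xf_j(x)$ converge to $L_0$ and $L_1$. So (8) passes to the limit.

*Step 3: consequences of (8).* Put $\psi=-\log L_0$. By (8), both $1/\psi'(s)$ and $s\psi'(s)$ are Bernstein. The first fact gives the summand property, by Lemmas 1 and 2. By the second, for $0<c<1$ the function

$$\psi(s)-\psi(cs)=\int_c^1\tau s\,\psi'(\tau s)\,\frac{d\tau}\tau$$

is Bernstein, and it vanishes at $0+$. Hence $L_0(s)/L_0(cs)$ is the Laplace transform of a probability measure, and $X$ is self-decomposable.

Gamma tilting replaces $\Psi(\sigma)$ by $\Psi(\sigma)+\nu\sigma-\beta$ and so preserves (i). Therefore (i) implies (ii). Under (ii), Theorem 1(b) applied to $X_{n+1,\beta}$ shows that $L_n(\beta+s)/L_{n+1}(\beta+s)$ is Bernstein. Letting $\beta\downarrow0$ gives (iii), in fact for every $n$.

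*Step 4: (iii) implies (i).* Let $n$ run through the integers for which $F_n=L_n/L_{n+1}$ is Bernstein. Let $G_n$ be a gamma variable with shape $n$ and rate $1$, independent of $X$. The variables $\log(G_n/(nX))$ converge in distribution to $-\log X$, and their densities are

$$g_n(y)=\frac{n^n}{\Gamma(n)}\,e^{ny}L_n(ne^y).$$

Put $\Phi_n(\sigma)=n(\sigma-F_n(n\sigma))$, so that $\Phi_n''$ is CM. A direct computation gives

$$D_n(\sigma):=-(\log g_n)'(\log\sigma)=\frac{n\sigma}{F_n(n\sigma)}-n=\frac{\Phi_n(\sigma)}{\sigma-\Phi_n(\sigma)/n}. \tag{11}$$

Since $F_n(s)/s$ is nonincreasing, $g_n$ is log-concave.

A nondegenerate weak limit of log-concave densities on $\mathbb R$ has a log-concave density $g$, and the densities converge to $g$ almost everywhere. See Borell [6] and Proposition 2 of Cule and Samworth [8]. Let $I$ be the interior of $\{\sigma:g(\log\sigma)>0\}$. Derivatives of converging concave functions converge wherever the limit is differentiable. Thus, for all but countably many $\sigma\in I$,

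$$D_n(\sigma)\to D(\sigma):=-(\log g)'(\log\sigma),\qquad\Phi_n(\sigma)=\frac{\sigma D_n(\sigma)}{1+D_n(\sigma)/n}\to\sigma D(\sigma). \tag{12}$$

We claim that $I=(0,\infty)$. The variable $X_{n,1}$ is infinitely divisible, because $-L_n'/L_n=1/F_n$ is CM. Being nondegenerate, it is unbounded, so the left endpoint of $I$ is $0$.

Next, by (12) and convexity, the sequences $\Phi_n$ and $\Phi_n'$ are bounded on compact subsets of $I$. Take $\sigma_1<\sigma_2$ in $I$. Since $\Phi_n''$ is nonincreasing,

$$0\le\Phi_n''(\sigma)\le\frac{\Phi_n'(\sigma_2)-\Phi_n'(\sigma_1)}{\sigma_2-\sigma_1}\qquad\text{for }\sigma\ge\sigma_2.$$

Hence the sequence $\Phi_n$ is bounded on every compact subset of $(0,\infty)$. By (11), the same holds for $D_n$. It follows that the $g_n$ are bounded away from zero on every bounded interval, which proves the claim.

The convex functions $\Phi_n$ now converge on a dense subset of $(0,\infty)$, hence everywhere. Their limit $\Phi$ has a CM second derivative, and $D(\sigma)=\Phi(\sigma)/\sigma$ outside a countable set. Therefore $\log g$ is continuously differentiable. The density $f(x)=x^{-1}g(-\log x)$ of $X$ satisfies (3) with $\Psi(\sigma)=\Phi(\sigma)-\sigma$. □

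The necessity statements in Theorems 1–3 refer to the whole class of admissible functions. We do not claim that the identities for the powers $x^\nu$ alone imply the same conditions.

## 3. Gamma tilted infinitely divisible distributions

Let $X\not\equiv0$ be nonnegative and infinitely divisible, with Laplace exponent $\psi$ and Lévy measure $x^{-1}k(x)dx$. The condition of Theorem 2 holds whenever $k$ is nonincreasing and log-convex. Indeed, $s\psi'(s)$ is then a Bernstein function with a log-convex Lévy tail, and for every such function $B$ the function $s/B(s)$ is Bernstein; see Chapter 11 of Schilling et al. [17]. This covers every GGC, since $k$ is then CM.

Such an $X$ therefore satisfies

$$X_{\nu,\beta}\stackrel{\mathrm d}{=}X_{0,\beta}+Y\qquad\text{for all real }\nu>0\text{ and }\beta>0, \tag{13}$$

with independent terms. The power can be replaced by the Laguerre-type function $\mathbb E[(\beta x+G)^\nu]$, where $G$ is gamma distributed with shape $-\gamma>0$ and rate $1$. For integer $\nu$ this is proportional to the polynomial of Favaro et al. [10]. It is admissible for all $\nu>0$, because $(c+1/\sigma)^\nu$ is a negative power of a Bernstein function.

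### 3.1. The summand and its dependence on the exponent

For $0<\nu<1$ the summand in (13) is explicit, up to solving (4) with $B=1/\psi'$. Integrating (5) against $\pi^{-1}\sin(\pi\nu)c^{\nu-1}dc$ gives

$$\mathbb E_s[X^\nu]=\frac1{\Gamma(1-\nu)}\int_0^\infty e^{-r}\,(v_r(s)-s)^{-\nu}\,dr.$$

Comparing Laplace transforms, we see that $Y$ is obtained in three steps.

1. Draw $r$ from the density proportional to $e^{-r}(v_r(\beta)-\beta)^{-\nu}$.
2. Draw a gamma time with shape $\nu$ and rate $v_r(\beta)-\beta$.
3. Evaluate at that time a subordinator with Laplace exponent $v_r(\beta+s)-v_r(\beta)-s$, independent of the time given $r$.

For the α-stable distribution, $v_r(s)=(s^\alpha+r)^{1/\alpha}$. This is a distributional representation, and we make no claim about its computational cost.

The gamma tiltings of a gamma variable, with $\beta$ fixed, are the marginals of a gamma process. The next result gives an analogue of that process for every density satisfying (3).

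**Corollary 1.** *Let $\beta>0$. Suppose either that $X$ satisfies condition (i) of Theorem 3 and $J=[0,\infty)$, or that $X$ is a nondegenerate GGC and $J=[0,1]$. Then there is a nondecreasing process $(Z_\nu)_{\nu\in J}$, with independent and infinitely divisible increments, such that $Z_\nu\stackrel{\mathrm d}{=}X_{\nu,\beta}$ for all $\nu\in J$.*

*Proof.* We first check that $X_{\nu,\beta}$ has the summand property for $\nu\in J$. In the first case this is Theorem 3.

In the second case we use Theorem 6.2.4 of Bondesson [5]: the tilting of a GGC by an integrable nonpositive power is a GGC. For $c>0$, the tilting of $X+c$ by $x^{\nu-1}$ is thus a GGC. The reciprocal of its mean under $\mathbb E_s$ is then Bernstein. By Theorem 1(b), the measure $x^\nu\mathbb P[X+c\in dx]$ has the summand property. The property persists as $c\downarrow0$, by dominated convergence, and under exponential tilting.

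Consequently, for $\nu<\nu'$ in $J$,

$$s\mapsto\frac{L_{\nu'}(\beta+s)\,L_\nu(\beta)}{L_\nu(\beta+s)\,L_{\nu'}(\beta)}$$

is the Laplace transform of a probability measure on $[0,\infty)$. These measures are consistent under convolution and weakly continuous in $(\nu,\nu')$. They are therefore the increment distributions of an additive process, and are infinitely divisible; see Sections 9 and 11 of Sato [16]. It remains to add an independent copy of $X_{0,\beta}$ to this process. □

### 3.2. Examples

Condition (3) is linear in $\log f$. It is preserved under products and positive powers of densities, provided that the result is integrable.

**HCM densities.** For the function (2) we have

$$\frac{\Psi(\sigma)}\sigma=b-\sum_i\frac{\gamma_it_i}{\sigma+t_i},\qquad\Psi''(\sigma)=\sum_i\frac{2\gamma_it_i^2}{(\sigma+t_i)^3}.$$

The functions (2) are log-concave in $\log x$, and HCM densities are positive and smooth. Logarithmic derivatives therefore converge along the approximating sequence, and every HCM density satisfies (3). Up to affine terms, $\Psi$ is zero for gamma densities, a multiple of $\sigma^2$ for generalized inverse Gaussian densities, and a multiple of $\sigma\log\sigma$ for lognormal densities.

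The first formula also gives a test for failure of the HCM property. Call a function on $(0,\infty)$ a Pick function if it extends analytically to $\mathbb C\setminus(-\infty,0]$ with nonnegative imaginary part on the upper half-plane. This class is closed under pointwise limits on $(0,\infty)$. Hence $\Psi(\sigma)/\sigma$ is a Pick function for every HCM density.

**A self-decomposable family that leaves the GGC class.** Let

$$f(x)=Cx^{a-1}(1+x)^{-c}\exp\Big\{-\beta x-\frac\lambda{1+x}\Big\},\qquad a>0,\quad\beta\ge0,\quad0<\lambda\le\frac c2,$$

with $c>a$ if $\beta=0$. For $\beta=0$ this is the density of the odds of an exponentially tilted beta variable. Here

$$\Psi(\sigma)=(a-1)\sigma-\beta+\lambda-c+\frac{c-2\lambda}{1+\sigma}+\frac\lambda{(1+\sigma)^2}.$$

So $\Psi''$ is CM and $f$ is self-decomposable. A Pick function cannot have a double pole, so $f$ is not HCM.

More is true when $\beta>0$: the density with $a$ replaced by $a+n$ fails to be a GGC for all large integers $n$. Indeed, if it is a GGC, then $sL_{n+1}(s)/L_n(s)$ is a Pick function, and so is the function $D_n$ in (11). Were this the case for infinitely many $n$, the limit $D(\sigma)=1+\Psi(\sigma)/\sigma$ in (12) would be a Pick function, which it is not.

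**A quartic perturbation of the lognormal density.** For $a,b>0$ let

$$f(x)=Cx^{-1}\exp\{-a(\log x)^4-b(\log x)^2\}.$$

Then $\Psi(\sigma)/\sigma=-1+4a(\log\sigma)^3+2b\log\sigma$. The logarithm of a standard exponential variable has mean $-\gamma_E$, where $\gamma_E$ is Euler's constant, and variance $\pi^2/6$. It follows that

$$\begin{aligned}\Psi''(\sigma)&=\frac{12a(1+\log\sigma)^2+2b-12a}\sigma\\&=\int_0^\infty e^{-u\sigma}\Big\{12a(\log u+\gamma_E-1)^2+2b-(12+2\pi^2)a\Big\}\,du.\end{aligned}$$

Thus $f$ is self-decomposable whenever $b\ge(6+\pi^2)a$. At $\sigma=e^{i\theta}$, the imaginary part of $\Psi(\sigma)/\sigma$ is $2\theta(b-2a\theta^2)$. So $f$ is not HCM when $b<2\pi^2a$. The range $6+\pi^2\le b/a<2\pi^2$ is covered by Theorem 3 and not by Bondesson's criterion.

**Gamma tilted α-stable densities.** The α-stable density $f_\alpha$ satisfies (3) if and only if $\alpha\le1/2$. Sufficiency follows from the HCM property proved by Bosch and Simon [7]. For necessity, (3) implies $\Psi(\sigma)=O(\sigma^2)$ as $\sigma\to\infty$, and hence $\log f(x)=O(1/x)$ as $x\downarrow0$. On the other hand, $-\log f_\alpha(x)$ is of order $x^{-\alpha/(1-\alpha)}$, see Zolotarev [22].

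Hence all gamma tilted α-stable distributions have the summand property exactly when $\alpha\le1/2$. For every $\alpha\in(0,1)$, those with $\nu\le1$ have it, by the proof of Corollary 1.
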